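# Three Unmagnetized Ising Patterns Can Magnetize the Square-Lattice Hopfield Model, and Two Cannot

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the nearest-neighbor Hopfield model on the square lattice. Its $p$ patterns are independent samples of the Ising model at a coupling $K\le K_c$, so none of them is magnetized. For $p\le2$ the network is unmagnetized at every temperature. We prove that there is $K_0<K_c$ such that, for all $p\ge3$ and $K\in[K_0,K_c]$, the network on the Nishimori line is ferromagnetic while its overlap with every pattern vanishes. The threshold $p=3$, which Koyama inferred from the energies of two trial states, is therefore exact. The main step shows that the pairwise products of three critical Ising configurations determine, up to one sign, the macroscopic paths on which two of them are constant. The constant $K_0$ is not explicit.

## I. Introduction

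Nishimori, Whyte and Sherrington [1] studied a Hopfield model with nearest-neighbor couplings and patterns drawn from the Ising model. Using gauge transformations and the Peierls argument, they found that for sufficiently many patterns there is a ferromagnetic phase without retrieval. In this phase the network is magnetized although the patterns are not. The number of patterns required was left undetermined.

Koyama [2] addressed this question on the square lattice. He showed that the uniform state has lower energy than a stored pattern exactly when $p\ge3$ and the pattern coupling $K$ exceeds a value $U(p)<K_c$. He inferred that the ferromagnetic phase without retrieval is present from $p=3$ on. A comparison of two states does not establish long-range order, however, and to our knowledge no proof has been given since.

We prove that three patterns suffice and that two do not. We also show that, for large $p$, the region $K>U(p)$ is not entirely ferromagnetic.

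The problem amounts to recovering independent Ising configurations from their sitewise products. Related inference problems for the critical Ising model have been studied numerically and by field theory [3,4]. There, weak bond measurements are found to be insufficient, so criticality alone does not explain the result.

Our proof rests on the scaling limit of double random currents, due to Duminil-Copin, Lis and Qian [5,6]. We use it through the cluster representation of Alcalde López, Heeney and Lis [7]. We show that one product locates the large clusters of this representation, and that a third pattern fixes the relative sign of any two clusters that touch.

Section II defines the model and Sec. III states the result. The proofs occupy Sec. IV, and Sec. V lists what remains open.

## II. Definition of the system

Let $\Lambda\subset\mathbb Z^2$ be a square box of $N$ sites with free boundary conditions. The patterns $\xi^1,\dots,\xi^p\in\{\pm1\}^\Lambda$ are independent, each with weight
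$$\exp\Big(K\sum_{\langle ij\rangle}\xi^\mu_i\xi^\mu_j\Big),\qquad K=J_0/\sqrt p\ \ge0 .$$
The critical coupling is $K_c=\frac12\log(1+\sqrt2)$. The neurons $S_i=\pm1$ have Hamiltonian
$$H=-\sum_{\langle ij\rangle}J_{ij}S_iS_j,\qquad J_{ij}=\frac1{\sqrt p}\sum_{\mu=1}^p\xi^\mu_i\xi^\mu_j .$$
We write $\langle\cdot\rangle_\beta$ for the thermal average and $[\cdot]$ or $\mathbb E$ for the pattern average. The value $\beta=\infty$ means the uniform measure on ground states. The order parameters are
$$m_F=\frac1N\sum_iS_i,\qquad m_R^\mu=\frac1N\sum_i\xi^\mu_iS_i .$$
The Nishimori line is $\beta=J_0$.

## III. The ferromagnetic phase without retrieval

We first recall the gauge argument of [1]. Let $\mathcal T$ be the collection of all products $\xi^\mu_i\xi^\nu_i$, and put
$$G_{ij}=\mathbb E(\xi^1_i\xi^1_j\mid\mathcal T).$$
The pattern sets compatible with $\mathcal T$ are $(S\xi^1,\dots,S\xi^p)$, with weights proportional to $e^{-J_0H(S)}$. Hence $\langle S_iS_j\rangle_{J_0}=\xi^1_i\xi^1_jG_{ij}$. For every $\beta$, the quantity $\xi^1_i\xi^1_j\langle S_iS_j\rangle_\beta$ depends only on $\mathcal T$. Therefore
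$$[\langle S_iS_j\rangle_{J_0}]=[G_{ij}^2],\qquad \big|[\langle S_iS_j\rangle_\beta]\big|\le[\,|G_{ij}|\,].\tag{1}$$
So ferromagnetism at any temperature implies ferromagnetism on the Nishimori line. On that line $S\xi^\mu$ has the law of a pattern, which gives
$$[\langle(m^\mu_R)^2\rangle_{J_0}]\to0\quad\text{as }N\to\infty,\ \text{for }K\le K_c.\tag{2}$$

**Theorem.**

(a) *If $p\le2$ and $K\le K_c$, then $[\langle m_F^2\rangle_\beta]\to0$ for every $\beta\in[0,\infty]$.*

(b) *There are $K_0<K_c$ and $c>0$ such that, for all $p\ge3$ and $K\in[K_0,K_c]$,*
$$\liminf_{N\to\infty}\,[\langle m_F^2\rangle_{J_0}]\ge c .$$

(c) *If $J_0\le0.18$, then $[\langle m_F^2\rangle_\beta]\to0$ for every $p$ and every $\beta\in[0,\infty]$.*

Part (b) is the main result. By (2), its ferromagnetic order comes without retrieval. Parts (a) and (c) use standard inequalities and mark the limits of (b).

## IV. Analysis of the system

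### A. The case of $p\le2$

Let $p=2$ and $\tau=\xi^1\xi^2$. Given $\tau$, the pattern $\xi^1$ is an Ising model with couplings $K(1+\tau_i\tau_j)\ge0$. Hence $G_{ij}\ge0$, as is also the case for $p=1$. By (1),
$$\big|[\langle S_iS_j\rangle_\beta]\big|\le[G_{ij}]=[\xi^1_i\xi^1_j].$$
For $K\le K_c$ this tends to zero as $|i-j|\to\infty$, uniformly in $\Lambda$. This proves (a).

### B. The case of $p\ge3$: preliminaries

At fixed $K$, adding patterns enlarges $\mathcal T$ and cannot decrease $[G_{ij}^2]$. It therefore suffices to treat $p=3$.

Until Sec. IV F we take $K=K_c$ and work on $\delta\mathbb Z^2$, where $\delta=1/L$ and $L$ is an integer. Distances are in the maximum norm. We write $B(x,r)$ for an open square and $A(x;r,R)$ for a square annulus. The patterns live in $D=B(0,8)$ with plus boundary conditions, and $W=B(0,6)$. "With high probability" (w.h.p.) refers to $\delta\to0$ with all other parameters fixed.

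The *type* of a site $i$ is $(\xi^1_i,\xi^2_i)$, and $\tau=\xi^1\xi^2$. An *$(a,b)$-path* is a lattice path whose sites all have type $(a,b)$.

An edge whose endpoints have the same type is declared *open* with probability $1-e^{-4K}$, independently. The edges of $\partial D$ are open, and all remaining edges are closed. A *cluster* is a component of open edges. We draw its boundary loops at distance $\delta/4$ from it.

This is the Edwards–Sokal representation of $\xi^1$ given $\tau$. Thus, given $\tau$ and the open edges, $\xi^1$ has independent fair signs on the clusters not meeting $\partial D$. The duals of the closed edges form the trace of a critical double random current with free boundary conditions, which is odd exactly where $\tau$ changes [7].

We use the following facts. Theorem numbers refer to the arXiv versions.

**(F1) Crossing and correlation estimates [8].** Under any boundary conditions, a rectangle of fixed shape at a proportional distance from the boundary has a plus crossing with probability at least $c$. With the FKG inequality, it follows that $A(x;r,R)$ contains an $(a,b)$-circuit around $x$ with probability at least $1-C(r/R)^c$. In the central half of a box of $L$ lattice units, $\langle\xi_i\rangle^+\ge cL^{-1/8}$. There, under any boundary conditions, $|\langle\xi_i\xi_j\rangle|\le C(1+|i-j|)^{-1/4}$ in lattice units.

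**(F2) Mixing with frozen spins.** Let $I,I'\subset\overline D$ be at distance at least $s$, and freeze the spins on any further set. The laws of a pattern on $I$, given two different configurations on $I'$, have density ratio at most $C(s)$.

Indeed, the logarithm of the partition function is supermodular in the spins prescribed on $I\cup I'$. The ratio is therefore bounded in terms of the effective coupling between $I$ and $I'$ when each is contracted to one spin. The inequality of Ding, Song and Sun [9] states that
$$\langle\sigma_o\rangle_{g+h}-\langle\sigma_o\rangle_{g-h}\le\langle\sigma_o\rangle_{h}-\langle\sigma_o\rangle_{-h}$$
for any ferromagnet, any field $g$ and any $h\ge0$. So the effective coupling is largest when no spins are frozen. Its hyperbolic tangent is then a random-cluster connection probability, which is at most $1-c(s)$ by [8].

**(F3) No pinch points [6, Theorem 1.4].** Fix a compact set in $D$ and a small $R$. With probability tending to one as $r\to0$, uniformly in $\delta\le r$, the following holds for every $x$ in that set. Any two open paths that cross $A(x;r,R)$ and have the same $\tau$ are joined by open edges inside this annulus.

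**(F4) No boundary contact [6, Theorem 1.2].** Put plus boundary conditions on any lattice circuit in $D$, and fix $\varepsilon>0$. W.h.p., uniformly in the circuit, no dual path through closed edges joins the circuit to an enclosed point at distance at least $\varepsilon$ from it.

**(F5) Scaling limit [5, Theorem 1.1].** The boundary loops converge in law, as curves, to a family of simple loops. This family is locally finite, meaning that only finitely many loops exceed any given diameter. It is obtained by drawing a $\mathrm{CLE}_4$ in $D$, drawing the loops of the two-valued set $\mathbb A_{-2\lambda,\theta}$ inside each of its loops, and repeating inside each resulting loop. Here $\lambda=\sqrt{\pi/8}$ and $\theta=(2\sqrt2-2)\lambda$. The loops of a $\mathrm{CLE}_4$ are disjoint from each other and from the boundary. By (F3), our way of drawing the loops gives the same limit as that of [5].

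**(F6) Two-valued sets [10; 11, Sec. 3; 12].** The set $\mathbb A_{-a,b}$ is the unique thin local set of the Gaussian free field with boundary values $-a$ and $b$. Its law is conformally invariant, and it increases with $a$ and $b$. The set $\mathbb A_{-2\lambda,2\lambda}$ is the $\mathrm{CLE}_4$ carpet.

For $0<u<2\lambda$, the set $\mathbb A_{-u,2\lambda-u}$ in a Jordan domain consists of the boundary and a locally finite family of crosscuts with disjoint interiors. Each crosscut is a common side of two complementary components with different labels. These components are Jordan domains, form a locally finite family, and share no arc with the original boundary. The set contains the $(-u,2\lambda-u)$ level line between any two fixed boundary points.

### C. One product locates the long paths

**Lemma 1.** *Fix $\rho>0$. W.h.p. there is no adjacent pair in $W$ consisting of an $(a,b)$-path and a $(-a,-b)$-path, both of diameter at least $\rho$.*

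*Proof.* We first prove an auxiliary claim.

(∗) Let a circuit carry boundary conditions $(a,b)$ and enclose a connected set $Z$ at distance at least $s$ from it. Then w.h.p., uniformly, an open $(a,b)$-circuit surrounds $Z$.

Take $w\in Z$ and a nearest boundary point $y$. Let $I$ be the part of the segment $[w,y]$ at distance at least $\varepsilon$ from $y$. By (F4), w.h.p. an open circuit surrounds $Z\cup I$. By (F1) and monotonicity, an $(a,b)$-path joins the boundary to $I$ with probability at least $1-C(\varepsilon/s)^c$. That path meets the circuit and fixes its type. Letting $\varepsilon\to0$ proves (∗).

We may take $\rho$ small. Fix $r\ll\rho$, and let $P,P'$ be adjacent paths as in the statement. Shorten $P$ to diameter about $\rho/10$, keeping the point of adjacency. Follow $P'$ from a point at distance $\rho/2$ from there until it first comes within distance $r$ of $P$.

The two shortened paths cross an annulus $A=A(x;3r,\rho/25)$ with $x\in r\mathbb Z^2$. Each stays at distance at least $r/2$ from a slit of $A$, namely a simple path on the grid $(r/10)\mathbb Z^2$ that follows the other one. For fixed $r$ there are finitely many choices of annulus and slit.

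Fix $A$, a slit $\Sigma$ and a type $(a,b)$. Suppose an $(a,b)$-path crosses $A$ at distance at least $r/2$ from $\Sigma$. We claim that then, w.h.p., an open $(a,b)$-path crosses $A'=A(x;4r,\rho/30)$.

Let $\gamma$ be the first such crossing of $A$, counterclockwise from $\Sigma$. It can be found without examining the domain $\Omega$ between $\gamma$ and the other side of $\Sigma$. Let $Z\subset\Omega$ run parallel to $\Sigma$ at distance $r/100$ and stop $r/100$ short of $\partial A$.

If all of $\partial\Omega$ had type $(a,b)$, then (∗) would give w.h.p. an open $(a,b)$-circuit around $Z$. This circuit contains a crossing of $A'$ between $\gamma$ and $Z$. The existence of such a crossing depends only on sites and edges at distance at least $cr$ from $\partial\Omega\setminus\gamma$. By (F2), with $\gamma$ frozen, it also holds w.h.p. under the true conditional law. This proves the claim.

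Applying the claim to both paths gives open crossings of $A'$ of types $(a,b)$ and $(-a,-b)$. They have the same $\tau$ and cannot be joined. By (F3), this has probability tending to zero as $r\to0$. ∎

**Lemma 2.** *Let $V\subset W$ be compact and let $0<\eta<\operatorname{dist}(V,\partial W)$. Suppose the sites of $W$ are randomly partitioned into connected pieces, each of a single type. Call a piece small if it meets $V$ and has diameter less than $\eta$. Assume that, given the partition, $\tau$, and the patterns off the small pieces, $\xi^1$ has independent fair signs on the small pieces.*

*Then for every $r>0$, w.h.p. the following holds. If $\gamma\subset V$ is a path of a single type with diameter at least $10\eta$, every subpath of diameter at least $r$ meets a piece of diameter at least $\eta$.*

*Proof.* Fix the type $(a,b)$. We first show that $\gamma$ cannot lie entirely in small pieces.

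Consider the connected components of the union of the small pieces of type $(a,b)$. Reveal the signs of the small pieces one at a time, completing each component before starting another. Call a *threshold time* the first moment at which the revealed part of a component has diameter at least $\eta$. Its diameter is then less than $3\eta$.

Multiply each sign by $(-1)^k$, where $k$ is the number of threshold times before it was revealed, and keep $\tau$ fixed. The multiplier depends only on earlier signs. So this map is a bijection of sign configurations and preserves the law.

In a component of diameter at least $10\eta$, the part revealed after the threshold time contains a path of diameter at least $2\eta$ adjacent to the earlier part. After the map, these two parts have opposite types. By Lemma 1, w.h.p. there is no such component.

It remains to exclude an $(a,b)$-path of diameter at least $r$ that lies in small pieces and is adjacent to an $(a,b)$-piece of diameter at least $\eta$. Flipping all small pieces preserves the law and turns this into a configuration excluded by Lemma 1. ∎

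A path *$\varepsilon$-shadows* another if the two can be parametrized to stay within distance $\varepsilon$. The shadow of a closed path is required to be closed.

**Lemma 3.** *Let $\xi,\xi'$ be two copies of the system, each with its own open edges, coupled in any way such that $\tau=\tau'$ on $W$. Fix a compact $V\subset W$ and $\rho,\varepsilon>0$. W.h.p. every $(a,b)$-path of $\xi$ in $V$ of diameter at least $\rho$ is $\varepsilon$-shadowed both by an open $(a,b)$-path of $\xi$ and by an open path of $\xi'$ of type $\pm(a,b)$.*

*Proof.* Apply Lemma 2 to the open components in $W$, with $\eta\le\rho/10$. Cut the path into consecutive parts of diameter about $r$. Each part meets an open path of diameter at least $\eta/2$. For small $r$, (F3) joins consecutive ones within distance $\varepsilon/2$, with probability as close to one as we wish. This gives the first shadow.

For the second, suppose first that the pairs $(\xi^1,\xi^2)$ and $(\xi'^1,\xi'^2)$ are conditionally independent given $\tau|_W$. Put $\sigma=\xi^1\xi'^1$. Condition on $\tau$ and $\sigma$ in $W$, and on all four patterns outside $W$. Then $\xi^1$ in $W$ is an Ising model with couplings
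$$K(1+\tau_i\tau_j)(1+\sigma_i\sigma_j)\ge0$$
and with fields only at $\partial W$. All four patterns are constant on each of its Edwards–Sokal clusters. These clusters satisfy the hypothesis of Lemma 2.

Thus each part of our path meets a path of $\xi'$ of type $\pm(a,b)$ and diameter at least $\eta/2$. Now apply Lemma 2 to the open components of $\xi'$, with a slightly larger $V$ and with $\eta/20$ in place of $\eta$. It gives, within distance $r$ of each meeting point, an open path of $\xi'$ with the same $\tau$ and diameter at least $\eta/40$. Joining these by (F3) gives the second shadow.

For a general coupling, insert a third copy that is conditionally independent of $(\xi,\xi')$ given $\tau|_W$, and apply the previous case twice. ∎

By symmetry, Lemma 3 also holds for the pairs of patterns $(1,3)$ and $(2,3)$.

### D. Large clusters are linked by finite chains

Let $\xi,\xi'$ now be two copies of the triple, coupled so that all three pairwise products agree on $W$. From any sequence $\delta\to0$ we may extract a subsequence and use Skorokhod's representation so that, almost surely:

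- the loops of both copies, marked by the types of their clusters, converge;
- the conclusion of Lemma 3 holds for all small $\delta$, for all three pairs and all parameters;
- the conclusion of (F3) holds in $W$ for all small $\delta$, with a random $r=r(R)>0$.

The large clusters converge to $\mathrm{CLE}_4$ carpets, which we call *limit clusters*.

Following [10,11], we generate the limit in layers. Generation $0$ is the domain $D$, which is *final*. The children of a domain are defined as follows.

- A final domain is divided by a $\mathrm{CLE}_4$. The interiors of the loops get label $0$.
- A domain with label $0$ is divided by $\mathbb A_{\theta-2\lambda,\theta}$. The children have labels $\theta-2\lambda$ and $\theta$.
- A domain with label $\theta-2\lambda$ is divided by $\mathbb A_{-\theta,2\lambda-\theta}$. The children have labels $-2\lambda$ and $0$.

Domains with label $\theta$ or $-2\lambda$ are final. By the uniqueness in (F6), this reproduces (F5). The limit clusters are the carpets of the final domains. Every crosscut is a side of a final domain, so it lies in a limit cluster.

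By (F5) and (F6), distinct limit clusters meet only along boundary loops, in a set containing no arc. By (F3), they are disjoint in $W$ if they have the same $\tau$.

A *line* is a nonconstant curve in $W$ lying in a limit cluster $C$ of $\xi$. By (F3) it is a uniform limit of open paths of that cluster. By Lemma 3 it also lies in a limit cluster $C'$ of $\xi'$ with the same $\tau$. Define its sign by
$$\chi=\xi^1(C)\,\xi'^1(C')=\xi^2(C)\,\xi'^2(C').$$
Our aim is to show that all lines have the same sign.

Aru and Sepúlveda [11] proved that the contact graph of the loops of $\mathbb A_{-2\lambda,\theta}$ is connected. We need a version in which the connection stays inside $W$.

**Lemma 4.** *Almost surely, any two lines are the ends of a finite sequence of lines in which consecutive members intersect.*

*Proof.* Let $\Gamma_n$ be the complement in $\overline D$ of the domains of generation $n$. Call a curve a *chain* if it is a finite concatenation of curves, each lying in a limit cluster.

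*Step 1: every neighborhood of a curve in $\Gamma_n$ contains a chain with the same endpoints.*

This is clear for $\Gamma_0=\partial D$. Consider a curve in $\Gamma_{n+1}$. Each of its excursions away from $\Gamma_n$ lies in one crosscut or one carpet, hence in a limit cluster.

The domains of generation $n$ are Jordan and locally finite. So all but finitely many excursions can be replaced by boundary arcs of these domains, without leaving the given neighborhood. The result is a finite concatenation of retained excursions and curves in $\Gamma_n$. Apply the induction hypothesis to the latter.

*Step 2: a separation estimate.*

Map a domain conformally onto the strip $|\operatorname{Im}z|<\pi/2$. Then
$$\mathbb P(\text{some child meets both }\operatorname{Re}z\le0\text{ and }\operatorname{Re}z\ge T)\le Ce^{-cT}.\tag{3}$$
To see this, note that the dividing set contains $\mathbb A_{-u,2\lambda-u}$ for one of three values of $u$. It therefore contains the level line from $t-i\pi/2$ to $t+i\pi/2$ for each fixed $t$. Choose $M\ge1$ so that this line stays in the window $|\operatorname{Re}z-t|<M$ with probability at least $1/2$.

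Try $t=4M,8M,\dots$, stopping each line if it leaves its window. The earlier trials form a local set with bounded boundary values, at distance at least $2M$ from the next window. Level lines are locally determined by the field. Near that window, the conditional and unconditional fields are mutually absolutely continuous with uniform bounds [13]. So each trial succeeds with conditional probability at least $c$, which gives (3).

*Step 3: the largest diameter in generation $n$ tends to zero.*

The conformal radius seen from a fixed point is multiplied at each step by a fresh random factor less than one, having one of three laws. It thus tends to zero. Hence $\bigcup_n\Gamma_n$ is dense, and the largest inradius in generation $n$ tends to zero. The Whitney squares of these domains therefore have sides $2^{-k}$ with $k\ge k_n$, where $k_n\to\infty$.

Suppose a child of a domain $O$ of generation $n$ contains points $x,y$ with $|x-y|\ge h$. The Whitney squares of $O$ cover the hyperbolic geodesic from $x$ to $y$. So for some $k\ge k_n$, the geodesic meets at least $ch2^k/k^2$ squares of side $2^{-k}$. The first and last of these are at hyperbolic distance at least $ch2^k/k^2-C$.

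Fix such a pair of squares, and map $O$ to the strip so that their centers lie on the real axis. The real part is monotone along geodesics, because vertical segments are geodesics. So the child spans the horizontal distance between the two centers, up to a constant, and (3) applies.

There are at most $C16^k$ pairs of squares of side $2^{-k}$ in the whole generation. Given generation $n$, the probability of a child of diameter greater than $h$ is thus at most
$$\sum_{k\ge k_n}C\,16^k\exp(-ch2^k/k^2)\longrightarrow0 .$$
Since the largest diameter is nonincreasing in $n$, it tends to zero almost surely.

Finally, take a point on each of the two given lines. For large $n$ both lie in $\Gamma_n$. Join them by a segment, and replace its passages through domains of generation $n$ by boundary arcs. By Step 3, the resulting curve lies in $W$ when $n$ is large. Step 1 completes the proof. ∎

### E. The third pattern fixes the relative signs

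**Lemma 5.** *Almost surely, intersecting lines have the same sign $\chi$.*

*Proof.* If the lines have the same $\tau$, they lie in one limit cluster in each copy, and the claim follows.

Otherwise they lie in limit clusters $C_1,C_2$ whose types agree in exactly one coordinate. We treat the types $(+,+)$ and $(+,-)$. The other cases are identical, with the pair $(2,3)$ replacing $(1,3)$ when it is $\xi^2$ that agrees. We shall find a path with $\xi^1=\xi^3=+$ that crosses both clusters.

*Step 1: selecting a contact point.*

The common point $x$ lies on boundary loops $\alpha_1$ of $C_1$ and $\alpha_2$ of $C_2$. Orient them with $C_1$ on the left of $\alpha_1$ and $C_2$ on the right of $\alpha_2$. These two open sides are disjoint. Hence the common points of the loops occur in the same cyclic order on both.

Pick $y_1\in\alpha_1\setminus\alpha_2$ shortly before $x$, and let $z$ be the first common point after $y_1$. Pick any $y_2\in(\alpha_2\setminus\alpha_1)\cap W$. Short arcs of both loops join $x$ to $z$ inside $W$. So it suffices to compare the signs of short arcs of $\alpha_1$ and $\alpha_2$ through $z$.

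There are concentric rational squares $B_i\subset B_i'$ around $y_i$, with $z\notin\overline{B_i'}$, that have two properties:

- $\alpha_i$ is the only boundary loop of a cluster of the type of $C_i$ that meets both $\overline{B_i}$ and $\partial B_i'$;
- $z$ is the first common point after any point of $\alpha_1\cap\overline{B_1}$.

Fix such squares and a rational $R>0$. Let $\mathcal H$ be the event that they select a point $z$ at distance more than $2R$ from $B_1'\cup B_2'\cup\partial W$, and that the two signs at $z$ differ. By countability, it suffices to show $\mathbb P(\mathcal H)=0$.

*Step 2: a lattice exploration.*

Reveal the types and edges in $B_1'\cup B_2'$. In each $B_i$, choose by a fixed rule a point on a boundary loop of the prescribed type that reaches $\partial B_i'$. If there is none, the events $E_\zeta$ below are declared to fail. Let $\alpha_i^\delta$ be this loop, oriented as above and run once from the chosen point.

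Take radii $r\ll r_1\ll r_2\ll r_3\ll R$, with $r_2=r_3^2$. Call $(s,t)$ a *minimal pair* if $|\alpha_1^\delta(s)-\alpha_2^\delta(t)|\le r$ and no other pair $(s',t')$ with $s'\le s$ and $t'\le t$ has this property.

A minimal pair defines a simple arc $\gamma$. It consists of $\alpha_1^\delta[0,s]$, the segment to $\alpha_2^\delta(t)$, and $\alpha_2^\delta[0,t]$ reversed. Both clusters line its left side.

Let $\zeta\in r_1\mathbb Z^2\cap W$ be at distance more than $R$ from $B_1'\cup B_2'\cup\partial W$. Follow each loop, revealing the edges it meets and their endpoints, until it has visited $B(\zeta,3r_1)$ and then left $B(\zeta,r_2)$. Let $E_\zeta$ be the event that the explored parts contain a minimal pair such that:

- $\alpha_1^\delta(s)\in B(\zeta,2r_1)$;
- the component of $\gamma\cap B(\zeta,R)$ containing the segment is the only part of $\gamma$ that meets $B(\zeta,r_3)$.

This event is determined by the exploration. On $E_\zeta$, fix one such pair. A *bridge* is a lattice path in $A(\zeta;2r_2,r_3/2)$, on the left of this crosscut, that joins the sites lining $\alpha_1^\delta[0,s]$ to those lining $\alpha_2^\delta[0,t]$ and has $\xi^1=\xi^3=+$.

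In this annulus, the revealed sites on the left of the crosscut are exactly the sites lining it. They have $\xi^1=+$, and they separate the left side from the right. Hence $\xi^1$ on the left side dominates the restriction of an Ising model in the annulus with minus boundary conditions. The pattern $\xi^3$ has not been examined.

A circuit on which both the dominated field and $\xi^3$ are plus contains a bridge. By (F1),
$$\mathbb P(E_\zeta,\ \text{no bridge})\le Cr_3^{\,c}\,\mathbb P(E_\zeta).\tag{4}$$

Let $\delta\to0$ and then $r\to0$. Minimal pairs can accumulate only at contacts that are not preceded by another contact on both loops. Since the cyclic orders agree, there are at most two such contacts away from the starting points. So the number of $\zeta$ for which $E_\zeta$ holds is eventually bounded by an absolute constant. For fixed $r_1$ there are finitely many $\zeta$, and we may sum (4):
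$$\limsup_{r\to0}\,\limsup_{\delta\to0}\ \mathbb P(\text{for some }\zeta,\ E_\zeta\text{ holds with no bridge})\le Cr_3^{\,c}.\tag{5}$$

*Step 3: on $\mathcal H$ there is no bridge.*

On $\mathcal H$, take $\zeta$ within distance $r_1$ of $z$. Since $z$ is the first contact along $\alpha_1$, there is a minimal pair close to $z$. The limiting loops are simple. Hence $E_\zeta$ holds for all small $\delta$, provided $r_3$, then $r_1$, then $r$ are small enough.

Suppose bridges exist for infinitely many $\delta$, and pass to a subsequence along which they converge as sets. A bridge starts on the left of $\alpha_1^\delta$ and ends on its right. It must cross $\alpha_1^\delta$ at a time later than $s$.

The part of the bridge before the first crossing converges to a continuum in the closed left side of $\alpha_1$. This continuum meets $\alpha_1$ both before and after time $s$. It avoids $\alpha_1(s)$ and the starting point of the loop, so it cannot be contained in $\alpha_1$. It therefore contains a point strictly to the left of $\alpha_1$.

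Likewise, the limit of the bridges contains a point strictly to the right of $\alpha_2$. Thus the bridges pass from one open side to the other of both loops.

By Lemma 3 for the pair $(1,3)$, the bridges are shadowed by paths on which $\xi'^1$ is constant. For small $\delta$, these shadows intersect the open paths of $\xi'$ that approximate the arcs of $\alpha_1$ and $\alpha_2$ through $z$. So $\xi'^1$ has the same value on both arcs. The same is true of $\xi^1$, and the two signs $\chi$ agree. This contradicts $\mathcal H$.

Thus on $\mathcal H$ the event in (5) holds for all small $\delta$, once the radii are small enough. Letting $r$, $r_1$ and $r_3$ tend to zero in this order gives $\mathbb P(\mathcal H)=0$. ∎

**Proposition 6.** *Let two copies of the critical triple be coupled so that their pairwise products agree on $W$. Fix a compact $V\subset W$ and $\rho,\varepsilon>0$. W.h.p. there is a single sign $\chi$ such that every $(a,b)$-path of $\xi$ in $V$ of diameter at least $\rho$ is $\varepsilon$-shadowed by a $(\chi a,\chi b)$-path of $\xi'$.*

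*Proof.* It suffices to prove this along the subsequences of Sec. IV D. By Lemmas 4 and 5, all lines have one sign $\chi$.

Take any sequence of paths as in the statement. Along a further subsequence, the two shadows from Lemma 3 lie in clusters converging to limit clusters $C$ and $C'$. These have the same $\tau$ and a common point $x\in V$.

The carpet $C$ contains a line through $x$. By (F3), this line lies in $C'$. So the types of $C$ and $C'$ differ by the factor $\chi$. ∎

### F. From one box to long-range order

The last step is a block version of synchronization on a grid; compare [14].

*Block variables.* For $v\in\mathbb Z^2$, $k\ge1$ and $t\in(2,3)$, consider circuits around $v$ in $A(v;100^{-k}/t,100^{-k}t)$. Set
$$b_{v,k}=\mathbf 1\{\text{there is a }(+,+)\text{-circuit}\}-\mathbf 1\{\text{there is a }(-,-)\text{-circuit}\}.$$

For $v\in\{0,(1,0)\}$, each $k$ and each of the two types, consider the least $t$ for which the circuit exists, truncated at $3$. Choose a sequence $\delta\to0$ along which all these variables converge in law. Fix a value $t\in(2,3)$ that is not an atom of any limit law.

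Fix $n$, and let $Y$ be the vector $(b_{v,k})_{v\in\{0,(1,0)\},\,k\le n}$, taken up to an overall sign. Let $\xi,\xi'$ be conditionally independent given their products on $W$.

By Proposition 6 and the choice of $t$, w.h.p. each of these circuits in $\xi$ yields one in the same annulus in $\xi'$, with its type multiplied by $\chi$. The number of the $4n$ circuit events that occur has the same law in both copies. So w.h.p. no further event occurs in $\xi'$, and $Y=Y'$. It follows that $Y$ equals w.h.p. its most likely value $\widehat Y$ given the products on $W$.

Call the coarse edge from $0$ to $(1,0)$ *good* if $Y=\widehat Y$ and, at each endpoint $v$, some $b_{v,k}$ with $k\le n$ is nonzero. Define good edges elsewhere by translation and rotation.

A $(+,+)$-circuit together with a radial plus crossing of $\xi^1$ forces $b_{v,k}=1$. By (F1), all $n$ variables at $v$ therefore vanish with probability at most $(1-c)^n$. Given $\varepsilon_0>0$, choose $n$ and then $L$ large. By (F2),
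$$\mathbb P(\text{the edge is not good})<\varepsilon_0\quad\text{under all boundary conditions on }\partial D.\tag{6}$$

*Relation to the spins.* Put $b_v=b_{v,1}$ and
$$\phi_v=L^{-15/8}\sum_{i\in B(v,1/300)}\xi^1_i .$$
Under all boundary conditions on $\partial B(v,1/4)$,
$$\mathbb E(\phi_vb_v)>c_1,\qquad \mathbb E(\phi_v^2)<C_1,\tag{7}$$
with positive constants independent of $n$ and of large $L$. For the first bound, condition on the outermost $(+,+)$-circuit and use (F1), and do the same for the outermost $(-,-)$-circuit. The second follows by summing the two-point bound in (F1).

For fixed $L$, (6) and (7) are finitely many strict inequalities between continuous functions of $K$. Keeping the same function $\widehat Y$, they hold for all $K\in[K_0,K_c]$, for some $K_0<K_c$.

*The whole lattice.* Fix such a $K$. Take two copies of the triple in $\Lambda$ that are conditionally independent given $\mathcal T$. Consider the coarse edges whose boxes fit in $\Lambda$.

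Any $m$ coarse edges include at least $m/C$ with disjoint boxes. By (6) and the Markov property, the probability that each of them fails in at least one copy is at most $(C\sqrt{\varepsilon_0})^{m/C}$.

The Peierls argument then shows that any two coarse sites $v\ne w$ in the central half of $\Lambda$ are joined by edges good in both copies, with probability at least $1-\varepsilon_1$. Here $\varepsilon_1\to0$ as $\varepsilon_0\to0$.

The two copies share $\widehat Y$. So their block variables differ by one common sign along such a path, and $b_vb_w=b'_vb'_w$. By (7) and the Markov property,
$$\mathbb E(\phi_v\phi_w\,b'_vb'_w)\ge c_1^2-2C_1\sqrt{\varepsilon_1}\ge c_1^2/2,$$
provided $\varepsilon_0$ was chosen small enough.

Conditional independence and the Cauchy–Schwarz inequality give
$$\mathbb E\big(\mathbb E(\phi_v\phi_w\mid\mathcal T)^2\big)\ge c_1^4/4 .$$
A second application of that inequality gives
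$$\sum_{i\in B(v,1/300)}\ \sum_{j\in B(w,1/300)}[G_{ij}^2]\ge c(L)>0 .$$
There are at least $cN^2/L^4$ pairs $v,w$, and $L$ is fixed. By (1), $[\langle m_F^2\rangle_{J_0}]=N^{-2}\sum_{i,j}[G_{ij}^2]$ stays bounded away from zero. This proves (b). ∎

### G. The case of small $J_0$

Write $\widetilde J_{ij}=\sum_\mu\xi^\mu_i\xi^\mu_j$. Comparison with the ferromagnet and Fisher's bound [15] give
$$|G_{ij}|\le\sum_{\gamma:i\to j}\ \prod_{e\in\gamma}K|\widetilde J_e|,$$
where the sum runs over self-avoiding paths.

Reveal the patterns site by site along $\gamma$. Given the earlier sites, the $p$ terms of the next $\widetilde J_e$ are independent, with means of modulus at most $4K$. So the conditional mean of $K|\widetilde J_e|$ is at most
$$K(\sqrt p+4Kp)=J_0+4J_0^2 .$$
For $J_0\le0.18$ this is less than $1/3$. Hence $[|G_{ij}|]$ decays exponentially, and (1) proves (c). ∎

Koyama's $U(p)$ is the coupling at which the nearest-neighbor Ising correlation equals $1/(p-1)$. That correlation is at least $\tanh K$, so $U(p)\sqrt p<0.17$ for $p\ge40$. For these $p$, part of the region $K>U(p)$ is not ferromagnetic at any temperature.

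## V. Conclusion

On the square lattice, the least number of unmagnetized Ising patterns that can magnetize the Hebbian network is exactly three. One product of two critical patterns locates their large clusters but leaves the signs of those clusters free. A third pattern fixes the relative signs at the points of contact, and this is enough for order even slightly below $K_c$.

The argument uses compactness and gives no numerical value for $K_0$. It establishes order only on the Nishimori line. Whether the order for $p=3$ persists down to zero temperature, as argued in [2], is not decided here.
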